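# Convex Potentials, Trapped α-Geodesics, and a Sharp Threshold for Completeness

Claude

*Autonomous unpublished manuscript*

A smooth function $\Phi$ with positive definite Hessian generates the divergence functions $\mathcal D_\Phi^{(\alpha)}$ of Zhang (2004), and through them a family of α-connections. The divergence compares distant points, but the geodesics it induces need not join them. Let $n\ge2$ and $\alpha\notin\{-1,0,1\}$. It is shown that any such $\Phi$ in $n$ variables can be changed inside a ball, by a smooth function arbitrarily small in $C^{2,1/3}$, so that every nonconstant α-geodesic from the center stays in the ball and ceases to exist in finite time. The cause is a resonance of three waves, with strength proportional to $\alpha(1-\alpha^2)$. The trap survives $C^3$-small changes of the potential, and it occurs in exponential families on finite sample spaces. For the same $n$ and $\alpha$, and for smooth perturbations of $|x|^2/2$ supported in the unit ball, smallness in $C^{2,\gamma}$ guarantees completeness of the α-connection if and only if $\gamma>1/2$. It guarantees geodesic connectedness when $\gamma>1/2$ and does not when $\gamma\le1/3$. Connectedness for the remaining exponents is left open.

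## 1 Introduction

Call a smooth function $\Phi$ on an open convex set $S\subseteq\mathbf R^n$ a *potential* if its Hessian $g$ is positive definite. Zhang (2004) studied the divergence functions

$$\mathcal D_\Phi^{(\alpha)}(x,y)=\frac4{1-\alpha^2}\left(\frac{1-\alpha}2\Phi(x)+\frac{1+\alpha}2\Phi(y)-\Phi\Big(\frac{1-\alpha}2x+\frac{1+\alpha}2y\Big)\right).$$

Using the relations of Eguchi (1983), he showed that they induce the metric and connections

$$g_{ij}=\Phi_{ij},\qquad \Gamma^{(\alpha)}_{ij,k}=\frac{1-\alpha}2\,\Phi_{ijk}.\tag{1.1}$$

When $\Phi$ is the cumulant function of an exponential family, these are the Fisher metric and the α-connections of Amari (1985). In Zhang's formulation $\Phi$ is arbitrary, so it can be perturbed locally. That freedom is the starting point here.

For $\alpha=\pm1$, the link between divergence and geometry is global. Geodesics are straight lines in the coordinates $x$ or $u=\nabla\Phi(x)$, and $\mathcal D_\Phi^{(\pm1)}$ is the canonical divergence that appears in the Pythagorean and projection theorems (Amari & Nagaoka, 2000). For other values of α, equation 1.1 describes only the behavior of the divergence near the diagonal. This article asks how much of the global picture can be recovered.

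**1.1 Completeness, Connectedness, and Canonical Divergence.** A connection is *complete* if its geodesics exist for all time. It is *geodesically connected* if any two points lie on a geodesic. The canonical divergences of Henmi and Kobayashi (2000) and of Ay and Amari (2015) are built from a geodesic joining the two arguments, so their global existence requires connectedness.

General affine connections do not obey the Hopf-Rinow theorem (Bates, 1998). For statistical manifolds, Noguchi (1992) and Opozda (2020) studied completeness in terms of the cubic form. The closest earlier work is that of Ueno (2025). He proved that a complete metric implies connectedness when the cubic form is $\mathrm{sym}(d\sigma\otimes g)$ with $\sigma$ bounded below, and he gave a complete statistical connection that is not connected. On the space of all probability densities, α-geodesics are explicit, and they end by reaching the boundary (Bauer, Le Brigant, Lu, & Maor, 2023). The exceptional values $0,\pm1$ also arise when one asks whether an α-connection is a Levi-Civita connection (Bauer, Le Brigant, & Maor, 2025).

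These results do not decide the most favorable case of equation 1.1, in which $\Phi=|x|^2/2$ outside a ball. There the metric is complete, and the connections with $\alpha=-1,0,1$ are all complete and connected. Do the other α-connections inherit these properties? If not, how close to $|x|^2/2$ must the potential be?

For $n\ge2$ and $\alpha\notin\{-1,0,1\}$, the first question has a negative answer in a strong form. A perturbation arbitrarily small in $C^{2,1/3}$ can confine all geodesics from a given point to a given ball and make every nonconstant one incomplete (proposition 2). Such points also occur in exponential families on finite sample spaces (proposition 3). For completeness, the second question is answered exactly on the Hölder scale: with support in a fixed ball, smallness in $C^{2,\gamma}$ suffices if and only if $\gamma>1/2$ (propositions 4 and 5).

Several methods are borrowed. Drift produced by fast oscillation is a classical subject of averaging theory (e.g., Kurzweil & Jarník, 1988). Superposing localized waves of separated frequencies goes back to Nash (1954). The role of the exponent $1/2$, and of area terms at that exponent, is familiar from Young (1936) and Lyons (1998). The difficulty here is that the oscillating matrix must be a Hessian, and that it is sampled along the very curve it steers.

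## 2 Geodesics of Oscillating Potentials

This section computes the mean force that a small, rapid oscillation of the potential exerts on α-geodesics (proposition 1) and evaluates it for three waves (corollary 1).

**2.1 The Geodesic Equation.** Throughout, put

$$\lambda=\frac{1-\alpha}2,\qquad \mu=\lambda(1-\lambda)=\frac{1-\alpha^2}4 .$$

By equation 1.1, an α-geodesic satisfies

$$\dot x=v,\qquad \dot v=-\lambda\,g^{-1}\dot g\,v,\qquad \dot g=(v\cdot\nabla)g.\tag{2.1}$$

This equation is unchanged if $\Phi$ is multiplied by a positive constant or altered by an affine function.

A point $p$ is called *α-trapped in $B$* if all α-geodesics starting at $p$ remain in one compact subset of $B$, and each nonconstant one has a finite maximal time of existence. The connection is then incomplete, and no geodesic joins $p$ to a point outside $B$.

*Remark 2.1.1.* No point is trapped when $\alpha=1$, $-1$, or $0$. In these cases equation 2.1 conserves $v$, $gv$, or $v\cdot gv$, respectively. A geodesic that stays in a compact set therefore has bounded velocity and exists forever.

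Write $[f]_\gamma$ for the γ-Hölder seminorm, $0<\gamma\le1$, with the operator norm on matrices. For a ball $B$ and $\varphi\in C_c^\infty(B)$, put $\|\varphi\|_{2,\gamma}=[\operatorname{Hess}\varphi]_\gamma$. This is equivalent to the usual $C^{2,\gamma}$ norm.

One elementary bound will be used twice. If $0<\gamma<1$ and $N_{\nu+1}\ge2N_\nu>0$, then

$$|h_\nu|\le cN_\nu^{-\gamma},\quad \operatorname{Lip}(h_\nu)\le cN_\nu^{1-\gamma}\quad\Longrightarrow\quad\Big[\sum_\nu h_\nu\Big]_\gamma\le C_\gamma\,c .\tag{2.2}$$

For two points at distance $d$, use the Lipschitz bound when $N_\nu d\le1$ and the uniform bound otherwise, and sum two geometric series.

**2.2 The Mean Force.** Fix a potential $\Phi_0$ with Hessian $g_0$, and let $G(x,v)=-\lambda g_0^{-1}((v\cdot\nabla)g_0)v$ be its geodesic acceleration. For frequency vectors $k,l$, write

$$k^\sharp=g_0(x)^{-1}k,\qquad (k,l)=k\cdot l^\sharp .$$

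Let $\mathcal K=-\mathcal K$ be a finite set of nonzero vectors. Let $a_k\in C_c^\infty(S)$, $k\in\mathcal K$, be complex amplitudes with $a_{-k}=\overline{a_k}$. Define

$$\psi(x,y)=\sum_{k\in\mathcal K}a_k(x)e^{ik\cdot y},\qquad \varphi_\varepsilon(x)=\varepsilon^7\psi(x,x/\varepsilon^3).\tag{2.3}$$

Call a pair $(x,v)$ with $v\ne0$ *nonresonant* if $\kappa\cdot v\neq0$ for every nonzero $\kappa$ that is a sum of two or three elements of $\{k:x\in\operatorname{supp}a_k\}$, repetitions allowed. The nonresonant pairs form an open set.

**Proposition 1.** *Let $Z$ be a compact set of nonresonant pairs with $|v|=1$. For small $\varepsilon$, the function $\Phi_0+\varphi_\varepsilon$ is a potential. There is a smooth vector-valued function $P=P_\varepsilon(x,v)$ on the nonresonant set, homogeneous of degree one in $v$, such that along its α-geodesics*

$$P=v+O(\varepsilon|v|),\qquad \dot P=G(x,v)+F(x,v)+O(\varepsilon|v|^2)$$

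*whenever $(x,v/|v|)\in Z$. Here*

$$F=i\mu\sum_{k+l+m=0}a_ka_la_m\,E(k,l,m),\tag{2.4}$$

*with the sum over ordered triples in $\mathcal K$, and*

$$E(k,l,m)=(k,l)\Big[(l,m)(m\cdot v)^2-\lambda(m,m)(l\cdot v)^2+2\lambda(l,m)(l\cdot v)(m\cdot v)\Big]k^\sharp .$$

*The estimates are uniform for α in bounded sets.*

**Proof.** Put $y=x/\varepsilon^3$, $D=v\cdot\nabla_y$, and

$$H=g_0^{-1}\psi_{yy}=-\sum_k a_k\,k^\sharp k^{T}e^{ik\cdot y}.$$

The second derivative of $\varphi_\varepsilon$ is $\varepsilon\psi_{yy}+O(\varepsilon^4)$, which gives positive definiteness. The third derivative is $\varepsilon^{-2}\psi_{yyy}+O(\varepsilon)$. Expanding $g^{-1}$ in equation 2.1 gives

$$\dot v=G+\varepsilon^{-2}f_1+\varepsilon^{-1}f_2+f_3+O(\varepsilon|v|^2),\qquad f_j=(-1)^j\lambda H^{j-1}(DH)v .$$

We seek $P=v+\varepsilon P_1+\varepsilon^2P_2+\varepsilon^3P_3$, where each $P_j(x,y,v)$ is a trigonometric polynomial in $y$.

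The term of order $\varepsilon^{-2}$ in $\dot P$ is $f_1+DP_1$. It vanishes for $P_1=\lambda Hv$.

The term of order $\varepsilon^{-1}$ is $f_2+\lambda Hf_1+DP_2=\mu H(DH)v+DP_2$. Now

$$H(DH)v=i\sum_{k,l}a_ka_l\,(k,l)(l\cdot v)^2k^\sharp e^{i(k+l)\cdot y},$$

and the summands with $k+l=0$ cancel under $k\mapsto-k$. So this term vanishes for

$$P_2=-\mu\sum_{k+l\ne0}a_ka_l\,(k,l)\frac{(l\cdot v)^2}{(k+l)\cdot v}\,k^\sharp e^{i(k+l)\cdot y}.$$

Each summand is read as zero outside the common support of its amplitudes. It is then smooth on the nonresonant set.

The term of order one is $G+V+DP_3$, where

$$V=f_3+\lambda Hf_2+(f_1\cdot\nabla_v)P_2=-\mu H^2(DH)v+(f_1\cdot\nabla_v)P_2 .$$

Every summand of $V$ carries a factor $a_ka_la_me^{i(k+l+m)\cdot y}$. Define $P_3$ by dividing each summand of nonzero frequency by $-i(k+l+m)\cdot v$. Then $V+DP_3$ is the zero-frequency part of $V$.

The zero-frequency part of $-\mu H^2(DH)v$ gives the first term of $E$ in equation 2.4. For the rest, use $f_1=i\lambda\sum_m a_m(m\cdot v)^2m^\sharp e^{im\cdot y}$. When $k+l=-m$,

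$$(m\cdot v)^2\,(m^\sharp\cdot\nabla_v)\frac{(l\cdot v)^2}{(k+l)\cdot v}=(m,m)(l\cdot v)^2-2(l,m)(l\cdot v)(m\cdot v),$$

which gives the other two terms.

All remaining contributions to $\dot P$, including derivatives in the slow variable $x$, carry a positive power of $\varepsilon$. Their coefficients are bounded on $Z$, uniformly in $y$. ◇

**2.3 Three Waves.** A *triangle* is a set $T$ of three pairwise nonparallel vectors with sum zero. The only zero-sum triples in $T\cup(-T)$ are the orderings of $T$ and of $-T$.

**Corollary 1.** *If $\psi=2a(x)\sum_{k\in T}\sin(k\cdot y)$ with $a$ real, then $F=a^3F_T$, where*

$$F_T=-2\mu\sum E(k,l,m)$$

*and the sum runs over the six orderings of $T$. The force $F_T$ is homogeneous of degree seven in $T$. At a point where $(k,k)=1$ for all $k\in T$,*

$$F_T(x,v)=\frac{\alpha(1-\alpha^2)}8\sum_{k\in T}(k\cdot v)^2k^\sharp .\tag{2.5}$$

**Proof.** We have $a_{\pm k}=\mp ia$ for $k\in T$, and $E$ is a homogeneous polynomial of degree seven in the frequencies. This gives the first two claims.

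For unit vectors with sum zero, distinct elements have inner product $-1/2$. Since $l+m=-k$,

$$E(k,l,m)+E(k,m,l)=\frac12\left(\frac{(l\cdot v)^2+(m\cdot v)^2}2+\lambda(k\cdot v)^2\right)k^\sharp .$$

Write $(l\cdot v)^2+(m\cdot v)^2=s-(k\cdot v)^2$, where $s$ is the same for all three choices of $k$. The terms containing $s$ cancel because $\sum k^\sharp=0$. The remaining coefficient is $\frac12(\lambda-\frac12)=-\alpha/4$. Multiplying by $-2\mu$ gives equation 2.5. ◇

*Remark 2.3.1.* The factor $1-\alpha^2$ is the one in Zhang's curvature formula (his proposition 3). The additional factor α means that referential duality, $\alpha\leftrightarrow-\alpha$, reverses the force in equation 2.5.

## 3 Trapped Points

The force in equation 2.5 can turn a geodesic toward a chosen direction and accelerate it there. We use it to make all geodesics from one point follow a vector field that never leaves a bounded region.

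**3.1 Traps Near an Arbitrary Potential.**

**Proposition 2.** *Let $n\ge2$, let $\Phi_0$ be a potential on $S$, and let $B$ be an open ball with center $p$ and closure in $S$. Let $A\subset\mathbf R$ be a compact set on which $\alpha(1-\alpha^2)$ is nonzero and has a constant sign $\sigma$. For every $\delta>0$ there is $\varphi\in C_c^\infty(B)$ with $\|\varphi\|_{2,1/3}<\delta$ such that:*

*i. $\Phi=\Phi_0+\varphi$ is a potential for which $p$ is α-trapped in $B$, for every $\alpha\in A$.*

*ii. The same is true of every potential sufficiently close to $\Phi$ in $C^3(\overline B)$.*

**Proof.** In this proof, angles, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ refer to $g_0(x)$. All choices can be made uniformly in $\alpha\in A$ by compactness.

*Step 1: A direction field.* Choose a compact connected smooth domain $W\subset B$, with $p$ in its interior and Euler characteristic $(-1)^n$. For even $n$, take a ball. For odd $n\ge3$, take a ball with two 1-handles.

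Take a vector field with finitely many zeros that points outward along $\partial W$ and equals $p-x$ near $p$. Its index at $p$ is $(-1)^n$. By the Poincaré-Hopf theorem, its other zeros have total index zero. They lie in an embedded ball in $\operatorname{int}W\setminus\{p\}$, so Hopf's degree theorem allows us to remove them (for both theorems, see Milnor, 1965).

Reverse this field and normalize it. The result is a smooth unit field $\xi$ on a neighborhood of $W$ with $p$ removed. It points strictly inward along $\partial W$ and equals $(x-p)/\|x-p\|$ near $p$. Put

$$c(x,v)=\cos\angle(v,\xi(x)).$$

*Step 2: Triangles at one point.* Fix $z\in W\setminus\{p\}$ and a $g_0(z)$-orthonormal basis $e_1=\xi(z),e_2,\dots,e_n$. For each $j=2,\dots,n$ and each sign, take the triangle given at $z$ by

$$k^\sharp=\cos\Big(\pm\vartheta+\frac{2\pi d}3\Big)e_1+\sin\Big(\pm\vartheta+\frac{2\pi d}3\Big)e_j,\qquad d=0,1,2 .$$

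Choose $\vartheta\in(0,\pi/6)$ so that, for each of these triangles $T$, no nonzero sum $\kappa$ of at most three elements of $T\cup(-T)$ has $\kappa\cdot e_1=0$. This excludes finitely many values, the same for every $z$.

Next choose $\omega\in(0,\pi/12)$, independent of $z$, with two properties:

- All these $\kappa$ satisfy $\kappa\cdot v\ne0$ when $\angle(v,\xi(z))\le2\omega$.
- Along $\partial W$, every vector within $2\omega$ of $\xi$ points strictly inward.

Let $F_z(x,v)$ be $\sigma$ times the sum of the $2(n-1)$ forces $F_T(x,v)$. To evaluate it at $x=z$, identify the plane of $e_1,e_j$ with $\mathbf C$. The sum in equation 2.5 is then $\frac34e^{\pm3i\vartheta}(v_1-iv_j)^2$. Adding over the signs and over $j$ gives

$$F_z(z,v)=\frac{3|\alpha(1-\alpha^2)|\cos3\vartheta}{16}\,Q,\qquad Q=\big((n+2)\langle v,\xi\rangle^2-\|v\|^2\big)\xi-2\langle v,\xi\rangle v .$$

Direct calculation gives

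$$Q\cdot\nabla_vc=\|v\|(1-c^2)\big((n+2)c^2-1\big),\qquad Q\cdot\nabla_v\|v\|=\|v\|^2c\big((n+2)c^2-3\big).\tag{3.1}$$

Since $\cos^2\omega>3/4$, the first expression is positive when $\angle(v,\xi)=\omega$. The second is positive when $\angle(v,\xi)\le\omega$.

*Step 3: A neighborhood of $p$.* Let $\rho(x)$ be the $g_0(p)$-norm of $x-p$, and put $U_r=\{\rho<r\}$. Let $L_0=v\cdot\nabla_x+G\cdot\nabla_v$ be the derivative along unperturbed geodesics. Near $p$,

$$L_0c=\frac{\|v\|(1-c^2)}{\|x-p\|}+O(\|v\|).$$

We can therefore fix $r$ so small that $\overline U_{2r}\subset\operatorname{int}W$ and:

- On $\overline U_{2r}\setminus\{p\}$, we have $L_0c>0$ when $\angle(v,\xi)=\omega$.
- On the same set, $v\cdot\nabla\rho>0$ when $\angle(v,\xi)\le2\omega$.
- Every nonconstant unperturbed geodesic from $p$ reaches $\partial U_r$, and first does so with $\angle(v,\xi)<\omega/2$.

The last condition holds because $x-p=tv(0)+O(t^2)$ and $v=v(0)+O(t)$, uniformly over unit initial velocities.

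*Step 4: The desired mean force.* By continuity, each $z\in W\setminus U_{2r}$ has a neighborhood in $B\setminus\overline U_r$ on which its triangles keep their properties from step 2. These are the conditions $\kappa\cdot v\ne0$ on the closed $2\omega$-cone, and the two sign conditions following equation 3.1, with $F_z$ in place of $Q$.

Choose finitely many such points $z$, and smooth functions $\chi_z\ge0$ compactly supported in their neighborhoods, so that $\sum\chi_z^3>0$ on $W\setminus U_{2r}$. Put

$$F=\Lambda\sum_z\chi_z^3F_z,\qquad L=L_0+F\cdot\nabla_v .$$

For large $\Lambda$, compactness gives

$$\begin{aligned}Lc&>0&&\text{if } x\in W\setminus U_r,\ \angle(v,\xi)=\omega,\\ L\|v\|&>0&&\text{if } x\in W\setminus U_{2r},\ \angle(v,\xi)\le\omega .\end{aligned}\tag{3.2}$$

On $U_{2r}\setminus U_r$, the first inequality holds because $L_0c>0$ and $F\cdot\nabla_vc\ge0$ there.

*Step 5: Realizing this force.* List the triangles of the chosen points as $T_1,T_2,\dots$, repeating each one $J$ times. If $T_\nu$ belongs to $z$, put $b_\nu=\sigma(\Lambda/J)^{1/3}\chi_z$. For a large $M\ge2$, the frequency sets $\pm M^\nu T_\nu$ are disjoint. Define

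$$\psi(x,y)=2\sum_\nu M^{-7\nu/3}b_\nu(x)\sum_{k\in T_\nu}\sin(M^\nu k\cdot y).$$

Let $Z$ consist of the pairs with $x\in W\setminus U_r$, $|v|=1$, and $\angle(v,\xi)\le2\omega$. Given $(x,v)\in Z$, take two or three frequencies whose amplitudes have $x$ in their supports. Group them by $\nu$, so that their sum is $\sum M^\nu\kappa_\nu$.

- Suppose some $\kappa_\nu$ is nonzero. For the largest such $\nu$, the number $|\kappa_\nu\cdot v|$ is bounded below by a positive constant. For large $M$ this term dominates, so the sum has nonzero product with $v$.
- Suppose every $\kappa_\nu$ is zero. Then no group is a singleton, so all the frequencies have the same index $\nu$.

Thus $Z$ is nonresonant, and different indices do not interact in equation 2.4. By corollary 1 and homogeneity, the mean force is $\sum b_\nu^3F_{T_\nu}$. This equals $F$.

Put $N_\nu=M^\nu/\varepsilon^3$, with $\varepsilon\le1$. Then

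$$\varphi_\varepsilon=2\sum_\nu N_\nu^{-7/3}b_\nu\sum_{k\in T_\nu}\sin(N_\nu k\cdot x).$$

Applying equation 2.2 to the Hessians gives $\|\varphi_\varepsilon\|_{2,1/3}\le CJ^{-1/3}$, with $C$ independent of $J$ and $\varepsilon$. Fix $J$ so that this is less than $\delta$.

*Step 6: Trapping.* By proposition 1, a geodesic of $\Phi_0+\varphi_\varepsilon$ satisfies

$$\dot x=P+O(\varepsilon|P|),\qquad \dot P=(G+F)(x,P)+O(\varepsilon|P|^2)$$

while $(x,v/|v|)\in Z$. Fix $\varepsilon$ small and put $\varphi=\varphi_\varepsilon$. On this set we then have $\angle(v,P)<\omega/2$. By equation 3.2, there is also $c_0>0$ such that

$$\begin{aligned}\tfrac d{dt}\,c(x,P)&\ge c_0\|P\|&&\text{if }\angle(P,\xi)=\omega,\\ \tfrac d{dt}\|P\|&\ge c_0\|P\|^2&&\text{if }\angle(P,\xi)\le\omega,\ x\notin U_{2r}.\end{aligned}\tag{3.3}$$

A nonconstant geodesic from $p$ is unperturbed until it reaches $\partial U_r$. At that time $\angle(P,\xi)<\omega$. From then on, the two conditions

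$$x\in W\setminus U_r,\qquad\angle(P,\xi)\le\omega$$

persist. Indeed, while they hold we have $\angle(v,\xi)<3\omega/2$, so the estimates apply. The geodesic cannot leave through $\partial W$ or $\partial U_r$, because $v$ points strictly into the region there. The angle of $P$ cannot pass $\omega$, by the first inequality in equation 3.3. Hence the geodesic stays in $W$.

Suppose that it existed for all $t\ge0$. On $W$ we have $|\dot v|\le C|v|^2$, so $|v|\ge(Ct+1/|v(0)|)^{-1}$ and the geodesic has infinite length. In $\overline U_{2r}\setminus U_r$, the function $\rho$ increases at a rate bounded below by a positive multiple of $|v|$. The geodesic therefore leaves $U_{2r}$ and never returns. The second inequality in equation 3.3 then makes $\|P\|$ blow up in finite time, a contradiction. This proves part i.

For part ii, keep $\varepsilon$ and the function $P$ fixed. A sufficiently $C^3$-small change of the potential changes $\dot v$, and hence $\dot P$, by an arbitrarily small multiple of $|v|^2$. So equation 3.3 persists with a smaller $c_0$. The transverse first crossing of $\partial U_r$, with angle below $\omega/2$, also persists by continuous dependence. The argument just given applies again. ◇

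*Remark 3.1.1.* Take $\Phi_0=|x|^2/2$ on $\mathbf R^n$, with $B$ the unit ball and $\delta<1$. Then $|\operatorname{Hess}\varphi|<\delta$. The divergence is linear in $\Phi$ and nonnegative for convex $\Phi$, so

$$\frac{1-\delta}2|x-y|^2\le\mathcal D_\Phi^{(\alpha)}(x,y)\le\frac{1+\delta}2|x-y|^2 .$$

The metric is complete, and $\nabla\Phi$ is a diffeomorphism of $\mathbf R^n$. Thus the connections with $\alpha=-1,0,1$ are complete and connected. Yet for $\alpha\in A$, no α-geodesic from the origin leaves $B$.

**3.2 Exponential Families on Finite Sample Spaces.** Exponential families here are minimal, with natural parameter ranging over all of $\mathbf R^n$. Their cumulant functions are analytic and cannot be changed locally. Part ii of proposition 2 lets us approximate instead.

**Proposition 3.** *Let $n\ge2$, and let $A\subset\mathbf R\setminus\{-1,0,1\}$ be compact. There are an integer $m$ and positive weights $w$ on $\{0,\dots,m\}^n$ such that, for each $\alpha\in A$, the family*

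$$p(\zeta;\theta)\propto w(\zeta)e^{\theta\cdot\zeta},\qquad\theta\in\mathbf R^n,$$

*has a member that is α-trapped in a ball of parameters.*

**Proof.** Apply proposition 2 to $|x|^2/2$ in two disjoint balls, one for each sign of $\alpha(1-\alpha^2)$. Call the resulting potential $\Phi$. Its convex conjugate $\Phi^*$ is smooth, with a positive definite Hessian that equals the identity outside a compact set.

We use Laplace's method. For $h>0$, the substitution $u=\nabla\Phi(x)+\sqrt h\,y$ and Taylor's formula give

$$h^{-n/2}\int e^{(x\cdot u-\Phi^*(u))/h}\,du=e^{\Phi(x)/h}\int e^{-q_h(x,y)}\,dy,\tag{3.4}$$

where

$$q_h=\int_0^1(1-s)\;y\cdot\operatorname{Hess}\Phi^*\big(\nabla\Phi(x)+s\sqrt h\,y\big)\,y\;ds .$$

Uniformly in $h$, the function $q_h$ lies between two positive multiples of $|y|^2$, and its $x$-derivatives through order three are $O(|y|^2)$. So the logarithm of the last integral in equation 3.4 is bounded in $C^3$. It follows that $h$ times the logarithm of the left side is $\Phi+O(h)$ in $C^3$.

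Fix a small $h$. Truncate the integral on the left to a large cube, and replace it by a fine Riemann sum. Both approximations converge in $C^3$ on bounded sets of $x$. We obtain a potential

$$\Psi(x)=h\log\sum_jw_je^{x\cdot u_j/h},\qquad w_j>0,$$

with the $u_j$ forming a cubical grid. It can be taken close enough to $\Phi$ for part ii of proposition 2 to apply in both balls. After a rescaling of $x$ and the addition of a linear function, $\Psi/h$ is the cumulant function of a family of the stated form. These operations preserve α-geodesics. ◇

There are no traps at $\alpha=0$. Connectedness can still fail there, for an elementary reason that involves the boundary.

*Example 3.2.1.* On the five points $\{*,0,1,2,3\}$, let

$$p(*)\propto1,\qquad p(j)\propto w_je^{\theta_1+j\theta_2},\qquad w=(1,K,K,1).$$

Write $p(*)=\cos^2r$ with $0<r<\pi/2$. Let $q$ be the conditional law on $\{0,1,2,3\}$, and let $\ell$ be arclength along the spherical curve $\theta_2\mapsto\sqrt q$. Since $\sqrt p=(\cos r,\sin r\sqrt q)$, the Fisher metric is $4(dr^2+\sin^2r\,d\ell^2)$.

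The curve $\sqrt q$ runs from the coordinate vector $e_0$ to $e_3$. For large $K$, it passes near $e_1$ and $e_2$, at $e^{\theta_2}=K^{-1/2}$ and $K^{1/2}$. Its length then exceeds $\pi$.

Read $r$ as colatitude and $\ell$ as longitude. A geodesic maps to an arc of a great circle in an open hemisphere with its pole removed. Longitude changes by less than $\pi$ along such an arc. So no 0-geodesic joins two members whose values of $\ell$ differ by more than $\pi$.

**Corollary 2.** *Fix $n\ge2$. The α-connection is geodesically connected for every $n$-dimensional exponential family on a finite sample space if and only if $\alpha=\pm1$.*

**Proof.** The natural parameter space is convex. So is the expectation parameter space, which is the interior of the convex hull of the values of the sufficient statistic (Barndorff-Nielsen, 1978). This settles $\alpha=\pm1$. For $\alpha=0$, take the product of example 3.2.1 with $n-2$ Bernoulli families. Proposition 3 covers all other values. ◇

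*Remark 3.2.2.* Zhang's measure-invariant divergence $\mathcal D^{(\alpha,\beta)}$ induces the connection with index $\alpha\beta$ (his proposition 12). Proposition 3 therefore applies to it whenever $0<|\alpha\beta|<1$.

## 4 The Threshold for Completeness

In this section $B$ is the unit ball, $\Phi=|x|^2/2+\varphi$ with $\varphi\in C_c^\infty(B)$, and all inner products are Euclidean. Since $|\operatorname{Hess}\varphi|\le\|\varphi\|_{2,\gamma}$, the function $\Phi$ is a potential when this norm is below one.

The Christoffel symbols involve three derivatives of $\varphi$. Nevertheless, slightly more than two and a half derivatives control the geodesics, and two and a half do not.

**4.1 Exponents Above One Half.** We use the inequality of Young (1936). For $\gamma>1/2$, a smooth operator-valued $f$, and a smooth vector-valued $h$,

$$\Big|\int_s^t\big(f(r)-f(s)\big)\,dh(r)\Big|\le C[f]_\gamma[h]_\gamma|t-s|^{2\gamma}.$$

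**Proposition 4.** *For every $n$, $\alpha\in\mathbf R$, and $\gamma\in(1/2,1]$, there is $\delta>0$ such that $\|\varphi\|_{2,\gamma}<\delta$ implies that the α-connection of $\Phi$ is complete and geodesically connected.*

**Proof.** Let $\eta=\|\varphi\|_{2,\gamma}\le1/2$. A nonconstant geodesic has constant velocity until it first lies in $\overline B$. From that time, parameterize it by Euclidean arclength $s\ge0$, while still writing $v$ for the affine velocity. Equation 2.1 becomes

$$dv=-\lambda g^{-1}(dg)v .$$

As functions of $s$, we have $[g]_\gamma\le\eta$, $|g^{-1}|\le2$, and $[g^{-1}]_\gamma\le4\eta$.

Apply Young's inequality with $h=g$ and with $f$ the linear map $X\mapsto g^{-1}Xv$. On any interval $[0,s_1]$ of existence with $s_1\le3$, it gives

$$[v]_\gamma\le C\eta\big(\sup|v|+[v]_\gamma\big)\le C'\eta\big(|v(0)|+[v]_\gamma\big).$$

For small $\eta$, the last term can be absorbed on the left, and

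$$|v-v(0)|\le\tfrac12|v(0)|.\tag{4.1}$$

Hence the geodesic continues to $s=3$, and its direction stays within $\pi/6$ of $v(0)$. It advances at least $3\cos(\pi/6)>2$ in that direction, so it leaves $\overline B$. It then moves on a straight line and does not return. This proves completeness, and equation 4.1 holds for all positive times.

Consequently $|\exp_p(w)-p-w|\le|w|/2$ for all $p$ and $w$. Given $q$, the continuous map $w\mapsto w+q-\exp_p(w)$ sends the closed ball of radius $2|q-p|$ about zero into itself. A Brouwer fixed point gives a geodesic from $p$ to $q$. ◇

**4.2 The Exponent One Half.** Proposition 2 steers all geodesics from a point by an effect that is cubic in the amplitude. A single geodesic can be steered by a quadratic effect, provided that the oscillation is laid out along it.

**Proposition 5.** *Let $n\ge2$, $\alpha\notin\{-1,0,1\}$, and $0<\delta<1$. There is $\varphi\in C_c^\infty(B)$ with $\|\varphi\|_{2,1/2}<\delta$ for which an α-geodesic runs infinitely often around a simple closed curve in finite time.*

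**Proof.** We first work in $\mathbf R^2=\mathbf C$. The curve and the Hessian along it are constructed first, and $\varphi$ afterward.

*Step 1: Turning the velocity.* Let $R(\tau)$ be the real symmetric operator $z\mapsto e^{i\tau}\bar z$. Put $\sigma=-\operatorname{sign}\mu$. For positive integers $J,m$ and a parameter $a\in[1/2,3/2]$, define

$$h(\tau)=\Big(\frac a{|\mu|J}\Big)^{1/2}\sum_{j=1}^J2^{-j/2}R(\sigma2^j\tau),\qquad H(s)=m^{-1/2}h(ms),\qquad g=I+H .$$

By equation 2.2, $[H]_{1/2}\le CJ^{-1/2}$, with $C$ depending only on α. We fix a large $J$ and let $m\to\infty$, so that $\sup|H|\to0$.

Solve the linear equation

$$v'=-\lambda g^{-1}g'v,\qquad v(0)=1.\tag{4.2}$$

The vector $w=(I+\lambda H)v$ satisfies

$$w'=\mu H(I+H)^{-1}H'v=\big(\mu\,(hh')(ms)+O(m^{-1/2})\big)w .$$

The operator $R(\tau_1)R'(\tau_2)$ is multiplication by $-ie^{i(\tau_1-\tau_2)}$. So the mean of $\mu hh'$ is multiplication by $ia$. Integrating the zero-mean part by parts and applying Gronwall's inequality shows that $w(s)$, and hence $v(s)$, converges to $e^{ias}$. The convergence is uniform in $a$ and in $|s|\le2\pi$.

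By the intermediate value theorem, for large $m$ we can choose $a=a_m$ so that $\operatorname{Re}v(\pi/2)=0$. Necessarily $a_m\to1$.

*Step 2: Closing the curve.* The function $H$ has period $\pi$ and satisfies $\overline{H(s)z}=H(-s)\bar z$. Uniqueness in equation 4.2 gives $v(-s)=\overline{v(s)}$. Thus $v(\pi/2)=-v(-\pi/2)$, and uniqueness again gives $v(s+\pi)=-v(s)$. The function $gv$ has the same two symmetries.

Let $x(s)$ and $u(s)$ be the $2\pi$-periodic, zero-mean primitives of $v/2$ and $gv/2$. They are analytic and change sign under $s\mapsto s+\pi$. They satisfy

$$u'=gx',\qquad(1-\lambda)gx''+\lambda u''=0,\qquad\oint u\cdot x'\,ds=0.\tag{4.3}$$

The last identity holds because $u(-s)=-\overline{u(s)}$, which makes $u\cdot x'$ odd. As $m\to\infty$, the curve $x$ converges in $C^1$ to the circle $-ie^{is}/2$. It is therefore embedded, with bi-Lipschitz constants bounded by an absolute constant.

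Uniformly for $0\le\tau\le2\pi$, equation 4.2 gives

$$m^{-1/2}\det(x',x'')(\tau/m)=-\frac\lambda4\operatorname{Im}\big(h'(\tau)1\big)+o(1).$$

The main term is a nonzero multiple of $\sum2^{j/2}\cos(2^j\tau)$, which takes both signs. So for large $m$, the function $\det(x',x'')$ has a zero, and it is nonzero on some open arc $\mathcal I$.

*Step 3: Changing the speed after one circuit.* Take $z\in C_c^\infty(\mathcal I;\mathbf R^2)$ with $\int z\cdot x'\,ds=0$. Put $\tilde u=u+\epsilon z$ for small $\epsilon$, and define

$$\varrho=\frac{\lambda\,\tilde u''\cdot x'+(1-\lambda)\,\tilde u'\cdot x''}{\tilde u'\cdot x'} .$$

On $\mathcal I$ the vectors $x',x''$ form a basis, so we can define a matrix $\tilde g$ there by

$$\tilde gx'=\tilde u',\qquad(1-\lambda)\tilde gx''+\lambda\tilde u''=\varrho\,\tilde u'.\tag{4.4}$$

The definition of $\varrho$ says exactly that $\tilde g$ is symmetric. Off the support of $z$, equation 4.3 gives $\varrho=0$ and $\tilde g=g$. We extend $\tilde g$ by $g$ outside $\mathcal I$. Then equation 4.4 holds on the whole curve, and $\tilde g\to g$ smoothly as $\epsilon\to0$.

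Subtracting $\lambda(\log(\tilde u'\cdot x'))'$ from $\varrho$ shows that

$$\oint\varrho\,ds=\alpha\oint\frac{\tilde u'\cdot x''}{\tilde u'\cdot x'}\,ds .$$

This vanishes at $\epsilon=0$. Its derivative in $\epsilon$ there is $\alpha\int z'\cdot Y\,ds$, where

$$Y=\frac{(u'\cdot x')x''-(u'\cdot x'')x'}{(u'\cdot x')^2}.$$

Note that $Y=0$ exactly where $\det(x',x'')=0$.

Suppose that this derivative vanished for every admissible $z$. Since $\alpha\ne0$, we would have $Y'=bx'$ on $\mathcal I$ for some constant $b$. By analyticity, $Y-bx$ would be constant on the whole curve. Both terms change sign under $s\mapsto s+\pi$, so $Y=bx$. But $x$ never vanishes, whereas $Y$ vanishes somewhere and not everywhere. This is a contradiction.

We may therefore choose $z$, and an arbitrarily small $\epsilon$, so that $\oint\varrho\,ds\ne0$.

*Step 4: Extending to a potential.* Put $\tilde H=\tilde g-I$ and $q=\tilde u-x$. Then $q'=\tilde Hx'$ and $\oint q\cdot x'\,ds=0$. Let $f$ be the zero-mean periodic primitive of $q\cdot x'$. For large $m$ and small $\epsilon$, the quantities $\sup|f|$, $\sup|q|$, $\sup|\tilde H|$, and $[\tilde H]_{1/2}$ are all at most $\eta=CJ^{-1/2}$.

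Write $\Delta=x(t)-x(s)$. Integration along the shorter arc gives

$$\begin{aligned}|\tilde H(t)-\tilde H(s)|&\le C\eta|\Delta|^{1/2},\\ |q(t)-q(s)-\tilde H(s)\Delta|&\le C\eta|\Delta|^{3/2},\\ \big|f(t)-f(s)-q(s)\cdot\Delta-\tfrac12\Delta\cdot\tilde H(s)\Delta\big|&\le C\eta|\Delta|^{5/2}.\end{aligned}$$

These are the hypotheses of Whitney's extension theorem (Stein, 1970, chapter VI, theorem 4). It provides a function $\varphi_1$ with value, gradient, and Hessian $(f,q,\tilde H)$ along the curve. This function is smooth off the curve and has $C^{2,1/2}$ norm at most $C\eta$, with $C$ independent of the curve. A fixed cutoff puts its support in the disk of radius $3/4$.

To obtain smoothness across the curve, let $\mathbf n(s)$ be its unit normal. On a thin tube define

$$\varphi_2(x(s)+t\mathbf n(s))=f+t\,q\cdot\mathbf n+\tfrac12t^2\,\mathbf n\cdot\tilde H\mathbf n .$$

This smooth function has the same value, gradient, and Hessian along the curve, because $f'=q\cdot x'$ and $q'=\tilde Hx'$.

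Let $\chi_r$ equal one near the curve, be supported within distance $r$ of it, and satisfy $|\nabla^j\chi_r|\le C_jr^{-j}$ with absolute constants. Put $e=\varphi_2-\varphi_1$ and $\varphi=\varphi_1+\chi_re$. Then $\varphi$ is smooth.

For small $r$, on each ball of radius $4r$ centered on the curve,

$$[\operatorname{Hess}e]_{1/2}\le C\eta+O(r^{1/2})\le C'\eta .$$

Since $e$ vanishes to second order at the center, $|\nabla^je|\le C\eta r^{5/2-j}$ there for $j\le2$. By the product rule, $\operatorname{Hess}(\chi_re)$ is bounded by $C\eta r^{1/2}$ and has $1/2$-Hölder constant at most $C\eta$ at distances below $r$. The uniform bound handles larger distances. Thus $\|\varphi\|_{2,1/2}\le CJ^{-1/2}$, with $C$ depending only on α.

If $n>2$, multiply $\varphi$ by a fixed cutoff in the other variables, equal to one near zero and supported within radius $1/2$. The Hessian of $\Phi$ along the curve is then block diagonal, with blocks $\tilde g$ and $I$. In every dimension, a large enough $J$ makes the norm less than $\delta$.

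*Step 5: Incompleteness.* Equation 4.4 is equivalent to

$$x''+\lambda\tilde g^{-1}\tilde g'x'=\varrho x' .$$

So the curve is an α-geodesic of $\Phi$ in the parameter $t$ defined by $dt/ds=\exp\int_0^s\varrho$. Since $\oint\varrho\,ds\ne0$, the times taken by successive circuits, in one of the two directions, form a convergent geometric series. ◇

**Corollary 3.** *Let $n\ge2$, $\alpha\notin\{-1,0,1\}$, and $0<\gamma\le1$. The α-connection of $|x|^2/2+\varphi$ is complete for all $\varphi\in C_c^\infty(B)$ of sufficiently small $C^{2,\gamma}$ norm if and only if $\gamma>1/2$. The corresponding statement for geodesic connectedness is true when $\gamma>1/2$ and false when $\gamma\le1/3$.*

**Proof.** Combine propositions 2, 4, and 5, using $\|\varphi\|_{2,\gamma}\le C\|\varphi\|_{2,\gamma'}$ for $\gamma\le\gamma'$. ◇

## 5 General Discussion

Zhang's construction attaches an explicit divergence and a dual pair of connections to every potential. The results above limit how closely the two can be tied together. For $n\ge2$ and $\alpha\notin\{-1,0,1\}$, a potential that is Euclidean outside a ball, with Hessian arbitrarily close to the identity, may have pairs of points joined by no α-geodesic. For such a potential, no divergence defined through joining geodesics exists on all pairs, although $\mathcal D_\Phi^{(\alpha)}$ does. The same obstruction occurs for cumulant functions on finite sample spaces.

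Two questions remain. The threshold for completeness is exact, including the endpoint, but connectedness is undecided for $1/3<\gamma\le1/2$. The exponent $1/3$ comes from the cubic mean force, and no claim is made that it is optimal. Also, the proof of proposition 3 gives no useful bound on the sample space, and the smallest number of outcomes that permits a trapped point is not determined here.
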